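# When Delay Can Replace Money in Truthful Rate Control With Analytic Utilities

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server is shared by $N$ clients with private utility functions, and it can charge them only in queueing delay. For an analytic delay function and a connected class of uniformly analytic utilities, this paper determines, apart from a borderline case, when such a server can be both truthful and asymptotically efficient. The test is whether marginal-cost charges with equal refunds can be realized by scheduling. If they always can, with a uniform margin, then a dominant-strategy mechanism assigns the optimal rates and loses only $e^{-\Omega(N)}$ in total net utility. If they sometimes cannot, the loss stays bounded away from zero, even for Bayesian mechanisms. For an M/M/1 queue with weighted $\alpha$-fair utilities, the transition occurs when the ratio of the largest to the smallest demand reaches two minus the largest optimal load. Below this threshold, a truthful mechanism with exponentially small loss can also be exactly work-conserving. For logarithmic utilities at the M/M/1 queue below the threshold, we find the optimal exponent over all truthful mechanisms. Finally, with logarithmic utilities, exponential decay of the loss forces the delay function to be analytic inside the range of optimal loads.**

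***Index Terms*—Optimal rate control, non-monetary mechanism, dominant strategies, budget balance, achievable region, polynomial approximation.**

## I. INTRODUCTION

A client that raises its request rate at a shared server slows down every other client. The server can correct this externality with a price, and it can learn private utility functions through a Groves mechanism [2]. Both remedies need a billing system. Zhao, Ray, and Hou [1] proposed to charge in delay instead. Scheduling moves delay among clients without changing its total, so delay behaves like a currency with a balanced budget. They fit the delay function by a polynomial and divide this polynomial among the clients so that the optimal rates form a Nash equilibrium.

Their work leaves open whether delay can do the main job of money, which is to make clients reveal what they know. There are three obstacles. First, their protocol reaches the equilibrium provided that clients update according to their true marginal utilities, and it is not shown that doing so is in a client's interest. Second, dominant strategies, efficiency, and budget balance are generally incompatible [3], [4]. Third, a rule may promise some clients less delay than any scheduler can deliver. Such clients are called *VIP clients* in [1], where conditions for their appearance, and for efficiency in their presence, are left as open problems.

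This paper treats the three obstacles together, using the exact delay function and the exact achievable region at any load. The contributions are as follows.

1) We define when a class of utilities is *VIP-free*. If the class is VIP-free and uniformly analytic, and the delay function is analytic, we construct a truthful mechanism with optimal rates and loss $e^{-\Omega(N)}$ (Theorem 1). The class may be infinite-dimensional.

2) If a connected, uniformly analytic class has VIPs, then no mechanism has vanishing loss (Theorem 2). For the M/M/1 queue with weighted $\alpha$-fair utilities, the threshold is $\kappa=2-\bar\rho$, where $\kappa$ is the ratio of the extreme demands and $\bar\rho$ is the largest optimal load (Corollary 1).

3) If, in the setting of Theorem 1, the utilities differ only by a private weight, then an exponentially small change to one client's rate makes the mechanism exactly work-conserving. It remains deterministic and truthful (Theorem 3).

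4) For logarithmic utilities at the M/M/1 queue below the threshold, we compute the least loss $\omega_N$ of a truthful mechanism with optimal rates, for every $N$ above an explicit bound. The least loss of any truthful mechanism is $\omega_N^2$ within a factor $O(N)$, which determines its exponent (Theorems 4 and 5). We also show that, for logarithmic utilities, exponential decay requires an analytic delay function (Theorem 6).

Section II reviews earlier work and Section III gives the model. Sections IV–VII establish the four contributions in order. Section VIII evaluates the bounds on an example from [1], and Section IX concludes.

## II. RELATED WORK

The allocation rule of [1] builds on Ray and Goldmanis [5]. The closest result to ours is due to Moulin [6], who characterized the cost-sharing rules with efficient Nash equilibria. His residual* rule uses inclusion–exclusion, and for analytic costs its relative imbalance vanishes exponentially along a given sequence of users. Egozcue [7] recently settled related conjectures of Moulin. In these papers clients choose demands, the solution concept is Nash equilibrium, and charges may be negative. We require dominant strategies and charges that a queue can realize.

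Shenker [8] studied scheduling as an incentive device. His Fair Share discipline is the serial rule [9], which has strong incentive properties but is generally inefficient. Hartline and Roughgarden [10] studied mechanisms whose payments are destroyed. A queue differs because some delay is unavoidable, and only the excess is wasted.

Redistribution of Groves payments was studied by Bailey [11] and Cavallo [12]. Exponentially small waste is known for a fixed number of identical indivisible units [13], [14]. For a divisible good, linear rebates were optimized numerically in [15], [16]. Guo [17] obtains asymptotically optimal redistribution for a binary public project by complex analysis. Under exact budget balance, lotteries can allocate a single object almost efficiently [18]. On the domain of all bounded valuations, a deterministic, neutral, truthful, balanced mechanism must ignore some agent, and its loss per agent is of order $1/N$ [19]. To our knowledge, exponential worst-case bounds for dominant-strategy mechanisms were not known for general analytic classes of divisible demands, even with money.

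Several of our tools have earlier sources. Alternating sums over the vertices of a box are the classical obstruction to budget balance [4]. Rivlin and Sibner [20] showed in two variables that such a sum can give the exact approximation error. We distribute the terms of an expansion among the clients absent from them, as in [1], [5], [6]. Laplace transforms and product integrals like those in Section VII appear in [7]. The differential equation in Section VI resembles that of a separating equilibrium [21]. Appendix C uses an identity of Zhuk and Natanson from the study of Whitney constants (see [22]).

## III. SYSTEM MODEL

### A. Achievable Delays

The service rate is one. Client $i$ sends Poisson requests at rate $\lambda_i$, experiences mean delay $D_i$, and has disutility $c_i=\lambda_iD_i$. For a set $S$ of clients, write $\lambda(S)$ and $c(S)$ for the corresponding sums, and let $\Lambda=\sum_i\lambda_i$.

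Under work conservation, the total disutility is $\Gamma(\Lambda)$. We assume that $\Gamma$ is increasing and twice continuously differentiable on $[0,1)$, with $\Gamma(0)=0$, $\Gamma''>0$, and $\Gamma(\Lambda)\to\infty$ as $\Lambda\to1$. An allocation $(\boldsymbol\lambda,\boldsymbol c)$ is *achievable* if $\Lambda<1$ and

$$c(S)\ge f(\lambda(S),\Lambda)\quad\text{for every }S.\tag{1}$$

Here $f$ is the disutility of $S$ when it has top priority. We assume that $f$ is nonnegative and locally Lipschitz, with $f(0,\Lambda)=0$ and $f(\Lambda,\Lambda)=\Gamma(\Lambda)$. The *waste* is $\sum_ic_i-\Gamma(\Lambda)$, and an allocation with zero waste is *work-conserving*.

For the preemptive M/M/1 queue, $f(y,\Lambda)=y/(1-y)$. For the nonpreemptive M/G/1 queue whose service time has second moment $2b_0$, we have $f(y,\Lambda)=y+b_0\Lambda y/(1-y)$. In both systems, the work-conserving solutions of (1) are exactly the convex combinations of the vectors of strict priority orders [23], [24]. The server realizes such a combination by drawing an order at the start of each busy period. Every other solution of (1) dominates a work-conserving one, and is realized by holding completed requests.

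### B. Utilities

Client $i$ has utility $U_i(\lambda_i)=u_i(N\lambda_i)/N$ and net utility $U_i(\lambda_i)-c_i$. This scaling keeps the load and the total utility of order one. The function $u_i$ is private, and belongs to a known class $\mathcal U$ of increasing, strictly concave, differentiable functions on $[x_0,\infty)$. As in [1], rates have a small positive floor, here $x_0/N$. Define

$$V_u(p)=\sup_x\,[u(x)-px],\qquad \Pi(p)=\sup_\Lambda\,[p\Lambda-\Gamma(\Lambda)].$$

*Definition 1:* The class $\mathcal U$ is *uniformly analytic* if there are a compact interval $J\subset\Gamma'((0,1))$ and constants $\sigma,M>0$ such that every $u\in\mathcal U$ satisfies the following.

1) $V_u$ extends holomorphically to the complex $\sigma$-neighborhood $\Omega$ of $J$, with $|V_u|\le M$.
2) For real $p\in\Omega$, the supremum is attained at a *demand* $d_u(p)>x_0$, and $V_u''(p)=-d_u'(p)\ge1/M$.
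3) The equation $\Gamma'(d_u(p))=p$ has a solution in $J$.

The class is *connected* if its demand curves form a connected set in the supremum norm on $J$.

A *weighted class* has the form $\{\theta u:\theta\in[A,B]\}$ with $0<A<B$. The weighted $\alpha$-fair classes, with $u(x)=x^{1-\alpha}/(1-\alpha)$ or $u(x)=\log x$ for $\alpha=1$, are connected and uniformly analytic when $x_0$ is small. Arbitrary mixtures of their demand curves, over a compact range of $(\theta,\alpha)$, give an infinite-dimensional example.

For each profile, there is a unique $p\in J$ with $\frac1N\sum_id_{u_i}(p)=\Pi'(p)$. The optimal rates are $\lambda_i^*=d_{u_i}(p)/N$, the optimal load is $\rho=\Pi'(p)$, and the largest total net utility is

$$W^*=\frac1N\sum_iV_{u_i}(p)+\Pi(p)=\min_{p'\in J}\Big[\frac1N\sum_iV_{u_i}(p')+\Pi(p')\Big].\tag{2}$$

Let $\underline\rho$ and $\bar\rho$ be the infimum and supremum of the optimal loads.

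### C. Mechanisms

A *mechanism* maps reports in $\mathcal U^N$ to an achievable allocation, or to a lottery over such allocations.

*Definition 2:* A mechanism is *truthful* if a true report maximizes each client's expected net utility, whatever the others report. Its *loss* at a profile is $W^*$ minus the expected total net utility. We write $L_N$ for the infimum, over truthful mechanisms, of the worst-case loss.

As in [1], the server observes rates and may hold or drop requests, so assigned rates can be enforced. Requests in excess of the assigned rate are rejected at random and bring no utility. A shortfall is filled with dummy requests, and the real requests are held so that $c_i$ is unchanged. Neither deviation benefits the client or affects the others.

A *Groves mechanism* [2] assigns the optimal rates for the reports and sets

$$c_i=U_i(\lambda_i^*)-W^*+h_i(u_{-i}).\tag{3}$$

Client $i$'s net utility is then the total net utility of the assigned rates under work conservation, minus $h_i$, so a true report is optimal. The loss equals the waste, which is $\sum_ih_i-(N-1)W^*$. The task is to make this small while satisfying (1).

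## IV. TRUTHFUL DELAY ALLOCATION

Marginal-cost charges $p\lambda_i^*$ exceed the available delay by $\Pi(p)$. Refunding the excess equally gives

$$\hat c_i=p\lambda_i^*-\Pi(p)/N,\qquad\sum_i\hat c_i=\Gamma(\rho).$$

For a set $S$ with $m=|S|/N$ and $y=\lambda^*(S)$, define its *margin* as

$$\Delta(S)=\hat c(S)-f(y,\rho)=py-m\Pi(p)-f(y,\rho).\tag{4}$$

*Definition 3:* The class $\mathcal U$ is *VIP-free* if there is $\delta>0$ such that $\Delta(S)\ge\delta\min\{m,1-m\}$ for all $N$, all profiles, and all $S$. It *has VIPs* if some margin is negative.

The charges $\hat c_i$ are generally not truthful, since each report moves $p$. The next lemma supplies truthful charges that are close to them individually and exponentially close in total. It involves no queueing assumption.

*Lemma 1:* Let $\mathcal K$ be a bounded convex subset of a complex Banach space, let $t^0\in\mathcal K$, and let $\Phi:\mathcal K\to\mathbb R$. Suppose that there are $r_0,M_0>0$ such that $\Phi$ has a holomorphic extension, bounded by $M_0$, to the ball of radius $r_0$ about each point of $\mathcal K$. For $t\in\mathcal K^N$, put $g=\frac1N\sum_it_i$ and $W(t)=\Phi(g)$.

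There are $C,\gamma_0>0$ such that, for all integers $1\le k\le\gamma_0N$, some symmetric function $h$ has the following properties, where $h_i=h(t_{-i})$.

1) The imbalance $E=\sum_ih_i-(N-1)W$ satisfies $|E|\le C4^{-k}$.
2) $|N(W-h_i)-\Phi(g)-D\Phi(g)(t_i-g)|\le Ck/N$ for all $i$.
3) $E$ is a linear combination of values of $W$ at profiles in which some $t_j$ are replaced by $t^0$. The coefficients do not depend on $t$, and their absolute values sum to at most $2N2^k$.

*Proof:* See Appendix A. ∎

*Theorem 1:* Let $\Gamma$ be real analytic, and let $\mathcal U$ be uniformly analytic and VIP-free. There are $C,c>0$ such that, for all large $N$, some deterministic, anonymous, truthful mechanism assigns the optimal rates and has loss at most $Ce^{-cN}$ at every profile.

*Proof:* Shrink $\sigma$ so that $\Pi$ is holomorphic and bounded on $\Omega$. In the space of bounded holomorphic functions on $\Omega$, let $\mathcal K$ be the convex hull of $\{V_u:u\in\mathcal U\}$. Let $\Phi(g)=\min_J(g+\Pi)$. By (2), $W=W^*$ when $t_i=V_{u_i}$.

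We check the hypothesis of Lemma 1. For $g\in\mathcal K$, the function $(g+\Pi)'$ has a zero $p_g\in J$, at which $(g+\Pi)''\ge1/M$. Cauchy's estimates bound the third derivative near $J$, uniformly in $g$. Hence there is a fixed $\sigma_1<\sigma/2$ such that, on the circle $|p-p_g|=\sigma_1$, the function $(g+\Pi)'$ differs from its linearization by at most $\sigma_1/(3M)$.

For a fixed small $r_0$, the inequality $\|\tilde g-g\|<r_0$ implies $|\tilde g'-g'|\le\sigma_1/(3M)$ on this circle. By Rouché's theorem, $(\tilde g+\Pi)'$ has exactly one zero inside, counted with multiplicity. This zero depends holomorphically on $\tilde g$, and the critical value is uniformly bounded. When $\tilde g\in\mathcal K$, the zero is real by conjugation symmetry, and so it is the minimizer. The critical value is therefore the required extension. Its derivative is $D\Phi(g)\chi=\chi(p_g)$.

Apply Lemma 1 with $k=\lfloor\gamma N\rfloor$, where $\gamma\le\gamma_0$ will be chosen below. Add $C4^{-k}/N$ to each $h_i$ and use (3). The waste then lies in $[0,2C4^{-k}]$. By property 2, for large $N$,

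$$N(W^*-h_i)=V_{u_i}(p)+\Pi(p)+O(\gamma).$$

Thus $c_i=\hat c_i+\varepsilon_i$ with $|\varepsilon_i|\le C'\gamma/N$, where $C'$ does not depend on $\gamma$.

The sum of all $\varepsilon_i$ is the waste, which is nonnegative. Applying the bound on $|\varepsilon_i|$ to the smaller of $S$ and its complement gives $\sum_{i\in S}\varepsilon_i\ge-C'\gamma\min\{m,1-m\}$. If $C'\gamma\le\delta/2$, then

$$c(S)-f(\lambda^*(S),\rho)\ge\tfrac\delta2\min\{m,1-m\},\tag{5}$$

and the allocation is achievable. ∎

## V. THE VIP THRESHOLD

One might hope to accommodate VIPs by a different system of refunds. This is impossible, even under a weaker incentive requirement. Given a prior, a mechanism is *Bayesian incentive compatible* if a true report is optimal in expectation over the other clients' utilities, when they report truthfully.

*Theorem 2:* Let $\mathcal U$ be uniformly analytic and connected, and suppose that it has VIPs. There are a finitely supported distribution $\nu$ on $\mathcal U$ and $c>0$ with the following property. For all large $N$, if utilities are drawn independently from $\nu$, every Bayesian incentive compatible mechanism has expected loss at least $c$. In particular, $L_N\ge c$.

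*Proof:* Fix a profile and a set with margin $-2\delta_0<0$, and mark the members of this set. Let $\bar d$ bound all demands on $J$, and choose $\eta>0$ with $M\eta<\sigma$ and $M\eta\bar d<\delta_0$. By connectedness, the utilities in the profile can be joined by a finite chain whose consecutive demand curves differ by at most $\eta$.

Draw each client as follows. With probability $1-\beta$, it copies a uniformly chosen member of the profile, including the mark. With probability $\beta$, it is an unmarked, uniformly chosen member of the chain. Marks serve only the analysis, and neither the clients nor the mechanism see them.

Let $u^1,\dots,u^n$ be the possible utilities. Let $\nu_l>0$ be the probability of $u^l$, and let $\nu_l'$ be the probability of $u^l$ with a mark. Let $p$ solve $\sum_l\nu_ld_{u^l}(p)=\Pi'(p)=:\rho$, and put

$$d_l=d_{u^l}(p),\qquad m=\sum_l\nu_l',\qquad y=\sum_l\nu_l'd_l.$$

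By continuity, we can fix $\beta>0$ so small that

$$py-m\Pi(p)-f(y,\rho)<-\delta_0.\tag{6}$$

Number the utilities so that $d_1\le\dots\le d_n$. Because of the chain, consecutive values differ by at most $\eta$.

Suppose that the expected loss tends to zero along a sequence of values of $N$. Write $x_i=N\lambda_i$ and $\psi_u(x)=V_u(p)-u(x)+px\ge0$. Since $\sum_ic_i\ge\Gamma(\Lambda)\ge p\Lambda-\Pi(p)$,

$$\frac1N\sum_i\psi_{u_i}(x_i)\le\frac1N\sum_iV_{u_i}(p)+\Pi(p)-\sum_i\big(U_i(\lambda_i)-c_i\big).\tag{7}$$

By (2) and the law of large numbers, $\mathbb EW^*\to\sum_l\nu_lV_{u^l}(p)+\Pi(p)$. Hence both sides of (7) tend to zero in expectation.

Let $I$ be a uniformly random client, and let $\mathbb E_l$ denote expectation given $u_I=u^l$. The function $\psi_{u^l}$ is convex and vanishes only at $d_l$, so it grows at least linearly outside any neighborhood of $d_l$. It follows that

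$$\mathbb E_l|x_I-d_l|\to0,\qquad\mathbb E_l\,u^l(x_I)\to u^l(d_l).$$

The right side of (7) now shows that $\mathbb E\sum_ic_i\to\Gamma(\rho)$. Since $c_i\ge0$, we may pass to a subsequence along which every $\mathbb E_l[Nc_I]$ converges. Write its limit as $pd_l-r_l$. Then

$$\sum_l\nu_lr_l=p\rho-\Gamma(\rho)=\Pi(p).$$

A client with utility $u^l$ does not gain by reporting $u^j$. Average this constraint over clients and apply Fatou's lemma, using $u^l\ge u^l(x_0)$. We obtain $r_j-r_l\le\psi_{u^l}(d_j)$. For adjacent $j$ and $l$, concavity and Definition 1 give

$$\psi_{u^l}(d_j)\le|(u^l)'(d_j)-p|\,|d_j-d_l|\le M(d_j-d_l)^2.$$

Summing over adjacent pairs shows that any two of the $r_l$ differ by at most $M\eta\bar d$. Consequently, $r_l>\Pi(p)-\delta_0$ for all $l$.

Finally, let $S$ be the set of marked clients. We have $\lambda(S)\to y$ and $\Lambda\to\rho$ in probability. Taking expectations in (1) and applying Fatou's lemma gives

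$$f(y,\rho)\le\sum_l\nu_l'(pd_l-r_l)\le py-m\Pi(p)+\delta_0,$$

which contradicts (6). ∎

*Corollary 1:* Consider the M/M/1 queue.

1) Let $\mathcal U$ be uniformly analytic. If any two demands at the same price in $J$ have ratio at most $\kappa<2-\bar\rho$, then $\mathcal U$ is VIP-free and $L_N\le e^{-\Omega(N)}$.
2) For a weighted $\alpha$-fair class, the largest ratio is $\kappa=(B/A)^{1/\alpha}$. If $\kappa>2-\bar\rho$, then $\liminf_NL_N>0$.

*Proof:* Here $p=(1-\rho)^{-2}$ and $\Pi(p)=\rho^2/(1-\rho)^2$. Let $z$ be the fraction of the load sent by clients outside $S$. Substituting $y=\rho(1-z)$ in (4) gives

$$\Delta(S)=\Pi(p)\Big[1-m-\frac{z^2}{1-\rho+\rho z}\Big].$$

The fraction increases with $z$, and $z\le\bar z:=\kappa(1-m)/(m+\kappa(1-m))$. Using $1-m=\bar z/(\kappa-(\kappa-1)\bar z)$, we obtain

$$\Delta(S)\ge\Pi(p)(1-m)(1-\bar z)\,\frac{1-\rho-(\kappa-1)\bar z}{1-\rho+\rho\bar z},\tag{8}$$

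with equality when $z=\bar z$. Since $1-\bar z\ge m/\kappa$, the condition $\kappa<2-\bar\rho$ yields

$$\Delta(S)\ge\Pi(p)\,m(1-m)\,(2-\bar\rho-\kappa)/\kappa.\tag{9}$$

This proves part 1 by Theorem 1.

For part 2, let $S$ consist of one client of weight $A$, and give all other clients weight $B$. Then (8) is an equality. As $N\to\infty$, we have $\bar z\to1$ and $\rho\to\bar\rho$, so the margin is eventually negative. Theorem 2 applies. ∎

*Remark:* The tolerable demand ratio decreases from two in light traffic to one in heavy traffic. Although heavy traffic creates more delay to distribute, the marginal cost grows faster still.

## VI. WORK-CONSERVING SCHEDULING

The mechanism of Theorem 1 adds a small amount of artificial delay. For weighted classes this can be removed. We let client 1 absorb the imbalance, and then raise its rate just enough to restore its incentives. The resulting loss is of second order.

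*Lemma 2:* Let $\Gamma$ be real analytic, let $\mathcal U$ be a uniformly analytic weighted class, and let $\delta>0$. There are $\varepsilon_0,C>0$ such that the following holds for all large $N$.

Suppose that a Groves mechanism satisfies (1) with slack at least $\delta/N$ for every nonempty proper $S$. Let $Y$ be $N$ times its waste. Suppose that $Y$ is continuously differentiable in $\theta_1$, and that $|Y|$ and $|\partial Y/\partial\theta_1|$ are everywhere at most some $\varepsilon\in(0,\varepsilon_0]$. Then some deterministic, truthful, work-conserving mechanism has loss at most $C\varepsilon^2/N$.

*Proof:* Fix the other reports and write $\theta=\theta_1$. All constants below are independent of $N$ and of the reports.

By Definition 1, $u$ is analytic with $u''<0$ near the compact set of optimal demands. Let $x^*(\theta)=N\lambda_1^*$ and $\xi^*=u(x^*)$. Differentiating the equation for $p$ gives $dp/d\theta=O(1/N)$. Since $\theta u'(x^*)=p$, the derivative of $x^*$ is bounded, and $d\xi^*/d\theta\ge\alpha_0>0$ for large $N$.

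For small $v\ge0$, let $x(\theta,v)=u^{-1}(\xi^*+v)$ and

$$\ell(\theta,v)=\int_{x^*}^{x(\theta,v)}\Gamma'\Big(\rho+\frac{t-x^*}N\Big)dt-\theta v.$$

This is $N$ times the loss from raising client 1's rate to $x(\theta,v)/N$ under work conservation. We have $\ell(\theta,0)=\ell_v(\theta,0)=0$ for all $\theta$, and $\ell_{vv}$ and $\ell_{\theta vv}$ are bounded. Moreover, $\ell_v\ge\theta\,(u'(x^*)/u'(x)-1)$. Hence there are $B_0,\beta_0>0$ such that, for small $v\ge0$,

$$|\ell|,\ |\ell_\theta|\le B_0v^2,\qquad\ell_v\ge\beta_0v.$$

Put $K=2+4/(\alpha_0\beta_0)$ and solve

$$\ell_v(\theta,v)\,v'=K\varepsilon+Y'(\theta)-\ell_\theta(\theta,v)-v,\qquad v(A)=K\varepsilon.\tag{10}$$

For small $\varepsilon_0$, we have $|\ell_\theta|<\varepsilon$ on the strip $(K-2)\varepsilon\le v\le(K+2)\varepsilon$. The right side of (10) is then positive on the lower edge and negative on the upper edge. The solution therefore exists on $[A,B]$, stays in the strip, and satisfies

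$$|v'|\le\frac{4\varepsilon}{\beta_0(K-2)\varepsilon}=\alpha_0.$$

In particular, $\xi=\xi^*+v$ is nondecreasing.

Modify the mechanism in three ways. Give client 1 the rate $x(\theta,v(\theta))/N$. Add $K\varepsilon(\theta-A)/N$ to $c_2$. Then choose $c_1$ so that the waste is zero.

Every client other than client 1 keeps its rate, and its charge changes by an amount independent of its own report. It therefore remains truthful.

Let $\pi(\theta)$ and $\tilde\pi(\theta)$ be $N$ times the truthful net utility of client 1 before and after the modification. Then $\pi'=\xi^*$ by (3), and

$$\tilde\pi=\pi+Y+K\varepsilon(\theta-A)-\ell(\theta,v(\theta)).$$

Equation (10) gives $\tilde\pi'=\xi$, so $\tilde\pi$ is convex. A report $\theta'$ earns $\tilde\pi(\theta')+(\theta-\theta')\xi(\theta')\le\tilde\pi(\theta)$. Thus client 1 is truthful too.

Only $\lambda_1$, $c_1$, and $c_2$ have changed, each by $O(\varepsilon/N)$. Since $f$ is locally Lipschitz, the slack preserves (1) when $\varepsilon_0$ is small. The loss is $\ell/N\le B_0(K+2)^2\varepsilon^2/N$. ∎

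*Theorem 3:* Let $\Gamma$ be real analytic, and let $\mathcal U$ be a uniformly analytic, VIP-free weighted class. For all large $N$, there is a deterministic, truthful, work-conserving mechanism with worst-case loss $e^{-\Omega(N)}$.

*Proof:* The mechanism of Theorem 1 has the required slack by (5). Since $\partial^2W^*/\partial\theta_1^2=O(1/N)$, Lemma 1 gives $E=O(4^{-k})$ and $\partial^2E/\partial\theta_1^2=O(2^k)$. Taylor's formula with step $8^{-k/2}$ then gives $\partial E/\partial\theta_1=O(2^{-k/2})$. Apply Lemma 2 with $\varepsilon=O(N2^{-k/2})$. ∎

## VII. OPTIMAL LOSS FOR LOGARITHMIC UTILITIES

We now take $u(x)=\log x$, as in the simulations of [1]. Put

$$w_i=\theta_i/N,\qquad[a,b]=[A/N,B/N],\qquad s=\sum_iw_i,\qquad\kappa=B/A.$$

Up to a term that affects neither incentives nor loss, $U_i=w_i\log\lambda_i$. Then $\lambda_i^*=w_i/p$ and

$$W^*=\sum_iw_i\log w_i+F(s),\qquad F'(s)=-1-\log p(s),\tag{11}$$

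where $F(s)=\max_\rho\,[s\log(\rho/s)-\Gamma(\rho)]$.

### A. A Lower Bound

For $[a',b']\subseteq[a,b]$, define

$$\mathfrak Dg=2^{-N}\sum_{w\in\{a',b'\}^N}(-1)^{|\{i:\,w_i=b'\}|}g(w).$$

This functional vanishes on every function that omits a variable.

*Lemma 3:* For any $\Gamma$ as in Section III, let a truthful mechanism have worst-case loss $\eta$. If it always assigns the optimal rates, then $2(N-1)|\mathfrak DW^*|\le\eta$. In general, if $\eta\le a/3$, then

$$2(N-1)|\mathfrak DW^*|\le\eta+(B-A)\sqrt{3N\eta/A}.\tag{12}$$

*Proof:* Let $\pi_i(w)$ be the expected net utility of client $i$. By truthfulness, $\pi_i$ is convex in $w_i$, with subgradient $\mathbb E\log\lambda_i$. Hence $\pi_i-W^*$ has derivative $\delta_i=\mathbb E\log(\lambda_i/\lambda_i^*)$ for almost every $w_i$.

Let $\psi(t)=e^t-1-t$. Inequality (7), at the optimal price of the profile, and Jensen's inequality give $\eta\ge\sum_iw_i\psi(\delta_i)$. We have $\psi(t)>1/3$ for $|t|\ge1$, and $\psi(t)\ge t^2/3$ for $|t|\le1$. Thus $\eta\le a/3$ implies $|\delta_i|\le\sqrt{3\eta/a}$. Pairing the vertices along coordinate $i$ gives

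$$|\mathfrak D(\pi_i-W^*)|\le\tfrac12(b-a)\sqrt{3\eta/a}.$$

If the rates are optimal, the left side is zero for every $\eta$.

Finally, $(N-1)W^*=-\sum_i(\pi_i-W^*)-\text{loss}$. The loss lies in $[0,\eta]$, so $|\mathfrak D(\text{loss})|\le\eta/2$. Both claims follow. ∎

### B. The M/M/1 Queue

Here $s=\rho/(1-\rho)^2$ and $\sqrt p=(1+\sqrt{1+4s})/2$. With $\varphi(\tau)=\operatorname{erfc}(\sqrt\tau/2)\in(0,1]$,

$$\frac d{ds}\log p(s)=\frac1s\Big(1-\frac1{\sqrt{1+4s}}\Big)=\int_0^\infty e^{-\tau s}\varphi(\tau)\,d\tau.$$

Integrating twice gives $F(s)=-s-G(s)$, where

$$G(s)=\int_0^\infty(e^{-\tau s}-1+\tau s)\frac{\varphi(\tau)}{\tau^2}d\tau,\qquad G'=\log p.\tag{13}$$

Let $e_\pm(\tau)=(e^{-\tau a}\pm e^{-\tau b})/2$, and define

$$\omega_N=2(N-1)\int_0^\infty e_-(\tau)^N\,\frac{\varphi(\tau)}{\tau^2}\,d\tau.\tag{14}$$

*Theorem 4:* Consider the M/M/1 queue with logarithmic utilities and $N\ge2$. Suppose that

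$$N\underline\rho\,(2-\bar\rho-\kappa)\ge3\kappa(\kappa-1)^2.\tag{15}$$

Then the least worst-case loss of a truthful mechanism that assigns the optimal rates is exactly $\omega_N$.

*Proof:* On the full box, $\mathfrak De^{-\tau s}=e_-^N$. By (11) and (13), $2(N-1)|\mathfrak DW^*|=\omega_N$. The lower bound follows from Lemma 3.

For the upper bound, put $z_j=e^{-\tau w_j}/e_+-1$ and

$$P_i=e_+^N\int_0^1\prod_{j\ne i}(t+z_j)\,dt,$$

$$H_i=\int_0^\infty\Big[(N-1)P_i-\frac{N-1}N+\tau\sum_{j\ne i}w_j\Big]\frac{\varphi(\tau)}{\tau^2}d\tau.$$

Expansion at $\tau=0$ shows that the bracket is $O(\tau^2)$, so the integral converges. It does not depend on $w_i$. By the product rule,

$$\sum_iP_i=e_+^N\Big[\prod_j(1+z_j)-\prod_jz_j\Big]=e^{-\tau s}-\prod_j(e^{-\tau w_j}-e_+).$$

Therefore $\sum_iH_i=(N-1)G(s)-E$, where

$$E=(N-1)\int_0^\infty\prod_j(e^{-\tau w_j}-e_+)\,\frac{\varphi(\tau)}{\tau^2}d\tau.\tag{16}$$

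Each factor in the product has absolute value at most $e_-$, so $|E|\le\omega_N/2$.

In (3), take $h_i=\sum_{j\ne i}(w_j\log w_j-w_j)-H_i+\omega_N/(2N)$. The charges are

$$c_i=w_i(1-\log p)+G(s)-H_i+\frac{\omega_N}{2N},\tag{17}$$

and the waste is $E+\omega_N/2\in[0,\omega_N]$. Appendix B shows that

$$c(S)-f(\lambda^*(S),\rho)\ge A\,m(1-m)\Big[\frac{\underline\rho\,(2-\bar\rho-\kappa)}\kappa-\frac{3(\kappa-1)^2}N\Big].\tag{18}$$

The right side is nonnegative by (15). ∎

Allowing the rates to depart from the optimum doubles the exponent, and no mechanism does better.

*Theorem 5:* Consider the M/M/1 queue with logarithmic utilities and $\kappa<2-\bar\rho$. There are $c,C>0$ such that, for all large $N$,

$$c\,\omega_N^2/N\le L_N\le CN\omega_N^2.$$

The upper bound is met by a deterministic work-conserving mechanism. Moreover, with $r=(4B+1)/(4A+1)$,

$$\lim_{N\to\infty}\omega_N^{1/N}=q:=\frac{r-1}2\,r^{-r/(r-1)},\qquad\lim_{N\to\infty}L_N^{1/N}=q^2.$$

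*Proof:* Substituting $\tau=Nt$ in (14) gives

$$\omega_N=\frac{2(N-1)}N\int_0^\infty\Big(\frac{e^{-At}-e^{-Bt}}2\Big)^N\frac{\varphi(Nt)}{t^2}dt.$$

The function $\chi(t)=e^{-t/4}(e^{-At}-e^{-Bt})/2$ has maximum $q<1/2$. Since $\varphi(Nt)\le e^{-Nt/4}$, we have $\omega_N\le2q^{N-2}\int_0^\infty\chi^2t^{-2}dt$. Also, $\varphi(Nt)^{1/N}\to e^{-t/4}$ uniformly near the maximizer of $\chi$. Hence $\omega_N^{1/N}\to q$.

By (12), the loss $\eta$ of a truthful mechanism satisfies either $\eta>A/(3N)$ or $\omega_N=O(\sqrt{N\eta})$. This gives the lower bound.

For the upper bound, we apply Lemma 2 to the charges (17), which have the required slack by (18). The inequality $x/(1-e^{-x})\le1+x$ gives $\tau e^{-\tau a}\le2e_-(\tau)\,[\tau+1/(b-a)]$. Differentiating (16), we find

$$\Big|\frac{\partial E}{\partial w_1}\Big|\le\omega_N\Big(\bar\tau+\frac1{b-a}\Big),$$

where $\bar\tau$ is the mean of the probability density proportional to $e_-^N\varphi/\tau^2$. This density is $\tau^{N-2}e^{-Na\tau}$ times a decreasing function, so $\bar\tau\le(N-1)/(Na)\le1/a$. Since $\partial Y/\partial\theta_1=\partial E/\partial w_1$, Lemma 2 applies with $\varepsilon=O(N\omega_N)$. ∎

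### C. Necessity of Analyticity

In [1], a good polynomial fit to the delay function is a modeling assumption. For exponentially small loss, it is a necessary condition.

*Theorem 6:* Consider logarithmic utilities and any $\Gamma$ as in Section III. If $L_N\le Ce^{-cN}$ for some $C,c>0$ and all large $N$, then $\Gamma$ is real analytic on $(\underline\rho,\bar\rho)$.

*Proof:* See Appendix C. ∎

## VIII. NUMERICAL EXAMPLE

The M/M/1 rate control experiment in [1] has ten clients with logarithmic utilities and weights $99$ and $101$. Suppose that the server knows only that each weight lies in $[a,b]=[99,101]$. Then $\kappa\approx1.020$ and $2-\bar\rho\approx1.031$. The two sides of (15) are about $0.10$ and $0.0012$, so Theorem 4 applies. Using $\varphi\le1$ and $e_-\le\tau(b-a)e^{-\tau a}/2$ in (14),

$$\omega_{10}\le\frac{2\cdot9!}{990^9}<8\times10^{-22}.$$

Thus the server obtains dominant strategies and exactly optimal rates by adding less than $10^{-21}$ requests to a mean backlog of about $31$.

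The experiment in [1] with VIP clients at equilibrium uses weights $70$ and $130$. There $\kappa=13/7$ is far above the threshold. By Corollary 1, if the number of clients grows with $[A,B]=[700,1300]$ fixed, no truthful mechanism has vanishing loss.

## IX. CONCLUSIONS

For analytic delay functions and connected, uniformly analytic utility classes, the achievable region decides whether delay can replace money. If marginal-cost charges with equal refunds always fit inside it with a uniform margin, truthfulness costs exponentially little. If they ever fall outside it, the loss does not vanish. We have not settled the borderline between these cases, including $\kappa=2-\bar\rho$, or the value of the limiting loss above the threshold. Loss rate allocation with a finite buffer has a different achievable region and is not treated here.

## APPENDIX A
## PROOF OF LEMMA 1

Let $D_0>0$ bound the diameter of $\mathcal K$. Put

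$$Q=\frac{r_0N}{4D_0},\qquad\beta=\frac{2ek}Q.$$

Choose $\gamma_0\le1$ so that $k\le\gamma_0N$ implies $\beta\le1/4$. In particular, $1\le k\le Q/2$.

Let $W^j(t)$ be the value of $W$ after $t_j$ is replaced by $t^0$, and let

$$\mathcal Z=W-\sum_j(W-W^j).$$

Fix $t$. For $z\in\mathbb C^N$ with $\sum_j|z_j-1|\le Q$, let $Z(z)$ be $\mathcal Z$ evaluated at the profile $(t^0+z_j(t_j-t^0))_j$, using the extension of $\Phi$ about $g$. All arguments of $\Phi$ are within $(Q+1)D_0/N\le r_0/2$ of $g$, where $\|D\Phi\|\le2M_0/r_0$. Hence $Z$ is holomorphic, and

$$|Z(z)|\le M_0+\frac{2M_0D_0}{r_0N}\sum_j|z_j|\le M_0\Big(\frac32+\frac{2D_0}{r_0}\Big)=:M_1.$$

For a set $T$ of $k$ clients and $S\subseteq T$, define

$$Z_{T,S}=\sum_{S'\subseteq S}(-1)^{|S|-|S'|}Z(\mathbf 1_{S'\cup T^c}).$$

This is a combination of values of $W$ on $\mathcal K^N$, and it does not depend on $t_i$ for $i\in T\setminus S$. By inclusion–exclusion, $\sum_{S\subseteq T}Z_{T,S}=\mathcal Z(t)$.

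Suppose that $|S|=j\ge1$. Then $Z_{T,S}$ is the integral over $[0,1]^S$ of the mixed derivative of $Z$ in the variables of $S$. About each point of integration, the polydisc of radius $Q/(2j)$ in these variables satisfies $\sum_l|z_l-1|\le k+Q/2\le Q$. Cauchy's estimate and $\binom kj\le(ek/j)^j$ give

$$\binom kj|Z_{T,S}|\le\binom kjM_1\Big(\frac{2j}Q\Big)^j\le M_1\beta^j.\tag{19}$$

Let $T$ be a uniformly random set of $k$ clients, and define

$$R_i=\mathbb E\sum_{S\subseteq T:\ i\in T\setminus S}\frac{Z_{T,S}}{k-|S|},\qquad h_i=W^i-R_i.$$

Each $h_i$ is the same symmetric function of $t_{-i}$. Every term with $S\ne T$ is divided among exactly $k-|S|$ clients. Hence $\sum_iR_i=\mathcal Z-\mathbb EZ_{T,T}$, which gives $E=\mathbb EZ_{T,T}$. Property 1 follows from (19), and property 3 follows from the definition of $Z_{T,T}$.

For property 2, note that $\Pr(i\in T)=k/N$ and $\frac k{k-j}\binom{k-1}j=\binom kj$. By (19),

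$$\big|NR_i-\mathbb E[Z_{T,\emptyset}\mid i\in T]\big|\le2M_1\beta,\qquad|Z_{T,\emptyset}-\mathcal Z|\le2M_1\beta.$$

Thus $NR_i=\mathcal Z+O(k/N)$. Taylor's formula gives

$$N(W-W^i)=D\Phi(g)(t_i-t^0)+O(1/N).$$

Averaging over $i$ gives $\mathcal Z=\Phi(g)-D\Phi(g)(g-t^0)+O(1/N)$. Substituting these estimates in $N(W-h_i)=N(W-W^i)+NR_i$ proves property 2. ∎

## APPENDIX B
## PROOF OF (18)

Fix clients $i\ne j$, and let $s'=s-w_i-w_j$. Write $H(x)$ for $H_i$ as a function of $w_j=x$. By symmetry, $H_j=H(w_i)$. Put $\varepsilon_i=c_i-\hat c_i$. Since $\hat c_i=w_i-\Pi(p)/N$, equation (17) gives

$$\varepsilon_i-\varepsilon_j=\int_{w_j}^{w_i}\big[H'(x)-\log p(s)\big]dx.$$

By (13) and the definition of $H_i$,

$$H'(x)-\log p(s)=\int_0^\infty\big[e^{-\tau s}-e^{-\tau x}X\big]\frac{\varphi(\tau)}\tau d\tau,$$

where

$$X=(N-1)e_+^{N-1}\int_0^1\prod_{l\ne i,j}(t+z_l)\,dt.$$

Let $\zeta=e_-/e_+$, so that $|z_l|\le\zeta<1$. For $t\in[\zeta,1]$,

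$$0\le\frac{t-\zeta}{1-\zeta}\le\frac{t+z_l}{1+z_l}\le\frac{t+\zeta}{1+\zeta}.$$

Multiply these inequalities over $l$ and integrate. The contribution of $[\zeta,1]$ to $X$ lies between $e^{-\tau s'}e_+(1-\zeta)=e^{-\tau(s'+b)}$ and $e^{-\tau s'}e_+(1+\zeta)=e^{-\tau(s'+a)}$. The contribution of $[0,\zeta]$ has absolute value at most

$$(N-1)e_+^{N-1}\int_0^\zeta(t+\zeta)^{N-2}dt\le(2e_-)^{N-1}.$$

It follows that

$$|e^{-\tau s}-e^{-\tau x}X|\le e^{-\tau s'}(e^{-2\tau a}-e^{-2\tau b})+e^{-\tau a}(2e_-)^{N-1}\le3\tau(b-a)e^{-\tau Na}.$$

Since $\varphi\le1$, we obtain $|H'(x)-\log p(s)|\le3(\kappa-1)/N$. Hence $|\varepsilon_i-\varepsilon_j|\le3(\kappa-1)^2a/N$.

The waste $\sum_i\varepsilon_i$ is nonnegative, so

$$\sum_{i\in S}\varepsilon_i=m\sum_i\varepsilon_i+\frac1N\sum_{i\in S,\,j\notin S}(\varepsilon_i-\varepsilon_j)\ge-3m(1-m)(\kappa-1)^2a.$$

Add this to (9), and use $a=A/N$ and $\Pi(p)=s\rho\ge A\underline\rho$. ∎

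## APPENDIX C
## PROOF OF THEOREM 6

By (11) and (12), there is $C'$ such that, for all large $N$ and all equally spaced points $s_0,\dots,s_N$ in $[A,B]$,

$$\Big|\sum_j(-1)^j\binom NjF(s_j)\Big|\le2^N\epsilon_N,\qquad\epsilon_N=C'e^{-cN/2}.\tag{20}$$

Fix an interval $[A',B']\subseteq[A,B]$. Let $h=(B'-A')/N$ and $s_j=A'+jh$. Let $\mathcal F$ be a primitive of $F$. Let $P$ be the polynomial of degree at most $N$ that interpolates $\mathcal F$ at these points, and put $g=\mathcal F-P$.

Take a point $s=A'+hz\in[A',B']$ with $z$ not an integer. For each $t\in[0,1]$, the points $s+t(s_j-s)$ are equally spaced. The alternating sum annihilates $P'$, so (20) holds for $g'$ at these points. Integrating over $t$, and using $g(s_j)=0$, gives

$$\frac{|g(s)|}h\,\Big|\sum_j\frac{(-1)^j\binom Nj}{j-z}\Big|\le2^N\epsilon_N.$$

By partial fractions, the sum equals $N!/\prod_j(j-z)$. With $n=\lfloor z\rfloor$, we have $\prod_j|j-z|\le(n+1)!\,(N-n)!$. Therefore

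$$|g(s)|\le h(n+1)\,2^N\epsilon_N\Big/\binom Nn.$$

By Stirling's formula, $2^N/\binom Nn\le e^{cN/4}$ for large $N$ whenever $s$ lies in a sufficiently small fixed interval about the midpoint of $[A',B']$. On this interval, polynomials of degree $N$ approximate $\mathcal F$ with error $O(e^{-cN/4})$.

Bernstein's theorem [25] states that a function is analytic on an interval if its best uniform polynomial approximation errors there decay geometrically. Every point of $(A,B)$ is the midpoint of some $[A',B']$, so $F$ is analytic on $(A,B)$.

By (11), the optimal load $\rho(s)=se^{1+F'(s)}$ is analytic. The relation $\rho\Gamma'(\rho)=s$ gives $\rho'(s)>0$, so the inverse function $s(\rho)$ is analytic too. Hence $\Gamma'(\rho)=s(\rho)/\rho$ is analytic on $(\underline\rho,\bar\rho)$. ∎

## REFERENCES

[1] T. Zhao, K. Ray, and I-H. Hou, "A non-monetary mechanism for optimal rate control through efficient cost allocation," *IEEE/ACM Trans. Netw.*, 2018, doi: 10.1109/TNET.2018.2826457.

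[2] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, no. 4, 1973.

[3] J. Green and J.-J. Laffont, *Incentives in Public Decision-Making*. North-Holland, 1979.

[4] M. Walker, "On the nonexistence of a dominant strategy mechanism for making optimal public decisions," *Econometrica*, vol. 48, no. 6, 1980.

[5] K. Ray and M. Goldmanis, "Efficient cost allocation," *Manage. Sci.*, vol. 58, no. 7, 2012.

[6] H. Moulin, "An efficient and almost budget balanced cost sharing method," *Games Econ. Behav.*, vol. 70, no. 1, 2010.

[7] M. Egozcue, "Efficiency and fairness in cost sharing: Resolving Moulin's conjectures," arXiv:2612.26455, 2026.

[8] S. Shenker, "Making greed work in networks: A game-theoretic analysis of switch service disciplines," *IEEE/ACM Trans. Netw.*, vol. 3, no. 6, 1995.

[9] H. Moulin and S. Shenker, "Serial cost sharing," *Econometrica*, vol. 60, no. 5, 1992.

[10] J. D. Hartline and T. Roughgarden, "Optimal mechanism design and money burning," in *Proc. ACM STOC*, 2008.

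[11] M. J. Bailey, "The demand revealing process: To distribute the surplus," *Public Choice*, vol. 91, 1997.

[12] R. Cavallo, "Optimal decision-making with minimal waste: Strategyproof redistribution of VCG payments," in *Proc. AAMAS*, 2006.

[13] M. Guo and V. Conitzer, "Worst-case optimal redistribution of VCG payments in multi-unit auctions," *Games Econ. Behav.*, vol. 67, no. 1, 2009.

[14] H. Moulin, "Almost budget-balanced VCG mechanisms to assign multiple objects," *J. Econ. Theory*, vol. 144, no. 1, 2009.

[15] A. K. Chorppath, S. Bhashyam, and R. Sundaresan, "A convex optimization framework for almost budget balanced allocation of a divisible good," *IEEE Trans. Autom. Sci. Eng.*, vol. 8, no. 3, 2011.

[16] D. Thirumulanathan, H. Vinay, S. Bhashyam, and R. Sundaresan, "Almost budget balanced mechanisms with scalar bids for allocation of a divisible good," *Eur. J. Oper. Res.*, vol. 262, 2017.

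[17] M. Guo, "Asymptotically optimal public project redistribution without bounded precision: A complex-analytic proof," arXiv:2610.10995, 2026.

[18] D. Mishra and T. Sharma, "Balanced ranking mechanisms," arXiv:1604.08379, 2016.

[19] S. Nath and T. Sandholm, "Efficiency and budget balance in general quasi-linear domains," arXiv:1610.01443, 2016.

[20] T. J. Rivlin and R. J. Sibner, "The degree of approximation of certain functions of two variables by a sum of functions of one variable," *Amer. Math. Monthly*, vol. 72, 1965.

[21] G. J. Mailath, "Incentive compatibility in signaling games with a continuum of types," *Econometrica*, vol. 55, no. 6, 1987.

[22] J. Gilewicz, Yu. V. Kryakin, and I. A. Shevchuk, "Boundedness by 3 of the Whitney interpolation constant," *J. Approx. Theory*, vol. 119, 2002.

[23] E. G. Coffman and I. Mitrani, "A characterization of waiting time performance realizable by single-server queues," *Oper. Res.*, vol. 28, no. 3, 1980.

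[24] J. G. Shanthikumar and D. D. Yao, "Multiclass queueing systems: Polymatroidal structure and optimal scheduling control," *Oper. Res.*, vol. 40, 1992.

[25] R. A. DeVore and G. G. Lorentz, *Constructive Approximation*. Springer, 1993.
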